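\documentclass[11pt]{article}

\usepackage{latexsym,amsmath,amssymb}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\STAB}{\mathrm{STAB}}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed\par\medskip}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{obse}{Observation}

\title{The stable set polytope of ($P_6$,triangle)-free graphs:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph is facet-inducing if its stable set polytope has a facet whose inequality involves every vertex. Mosca described the stable set polytope of ($P_6$,triangle)-free graphs by a list of 26 facet-inducing graphs. We show that no finite list can suffice, and we prove the corrected statement: the facet-inducing ($P_6$,triangle)-free graphs are the facet-inducing induced subgraphs of the 16-vertex Clebsch graph, together with one explicit infinite family, each member of which contributes a single rank inequality. The proof is short and relies on no earlier structure theorem and on no computation. The resulting linear system extends to ($P_6$,paw)-free graphs. The finitely many inequalities coming from the Clebsch graph are specified as the nonzero vertices of one fixed polytope; we do not tabulate them.
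\end{abstract}

\section{Introduction}

The {\em stable set polytope} $\STAB(G)$ of a graph $G=(V,E)$ is the convex hull in $\mathbb{R}^V$ of the incidence vectors of its stable sets. Apart from the constraints $x_v\ge 0$, each of its facets is defined by an inequality $c^Tx\le 1$ with $c\ge 0$. If all entries of $c$ are positive, the inequality is a {\em full facet} of $G$, and $G$ is {\em facet-inducing}. In general the inequality is a full facet of the subgraph induced by the support of $c$. So the facet-inducing members of a hereditary class determine the polytopes of all its members. For perfect graphs they are the cliques \cite{Chv}.

Mosca \cite{Mos} considered the class of ($P_6$,triangle)-free graphs. His main result (Theorems 6--8 of \cite{Mos}) asserts that the prime facet-inducing graphs of this class lie inside three fixed graphs, that there are 26 of them, and that their full facets describe the polytope. The argument starts from the structure theorem of Brandst\"adt, Klembt and Mahfud \cite{BKM} and from a decomposition of bipartite $P_6$-free graphs \cite{FGV}. A long case analysis leads to the three graphs, whose polytopes are then computed by software.

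That result is false as stated. Lemma 4 of \cite{Mos} excludes certain graphs called ferries, and in a case omitted from its proof there are facet-inducing ferries $F_m$ on $3m+2$ vertices for every $m\ge1$.

In this paper we prove a corrected theorem for the whole class: the facet-inducing graphs are the graphs $F_m$ and the facet-inducing induced subgraphs of the Clebsch graph, which is one of Mosca's three graphs (Theorems \ref{main} and \ref{system}). As in \cite{Mos}, writing out the finite part is a machine computation, now on one polytope instead of three. We have not carried it out, and no statement below depends on it.

The simplification comes from using the facet before analysing the graph. A few lines show that a facet-inducing ($P_6$,triangle)-free graph has no induced $P_2+P_3$ (Lemma \ref{key}). This much stronger condition forces nearly all adjacencies around a 5-cycle, so that one short argument replaces both structure theorems and the case analysis.

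We take from \cite{Mos} the notion of a ferry and the idea of excluding bi-modules, and we prove what we need about both. Refuting a facet by exhibiting a second equation is a standard method, used in \cite{Mah,Mos}. The partition around a 5-cycle is that of \cite{BKM}. The role of the Clebsch graph in this class was shown by Randerath, Schiermeyer and Tewes \cite{RST}, whose colouring theorem was recently refined by Ho\`ang and Sritharan \cite{HS}. The closest structural work is the construction of all ($P_6$,triangle)-free graphs by Chudnovsky, Seymour, Spirkl and Zhong \cite{CSSZ}. Homogeneous pairs, the Clebsch graph, and complete bipartite graphs with a subdivided perfect matching all appear there. Our Theorem \ref{structure} is a much easier relative of their theorem, and we prove it directly.

\section{Notation and preliminaries}

Graphs are finite, simple and nonempty. We write $N(v)$ for the set of neighbours of $v$, and $x(W)$ for $\sum_{v\in W}x_v$. Distinct vertices $u,v$ are {\em twins} if $N(u)=N(v)$. A graph is {\em $F$-free} if no induced subgraph is isomorphic to $F$. The path on $k$ vertices is $P_k$, and $P_2+P_3$ is the disjoint union of $P_2$ and $P_3$. It is an induced subgraph of $P_6$. A {\em paw} is a triangle with a pendant edge. A graph is {\em prime} if there is no set $M$ with $2\le|M|<|V|$ whose vertices all have the same neighbours outside $M$. Standard polyhedral facts can be found in \cite{Sch}.

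\subsection{Tight sets}

Given a full facet $c^Tx\le1$, we regard $c$ as a weight function and call a stable set {\em tight} if it has weight 1. The tight sets are the stable sets of maximum weight. They are maximal, since $c$ is positive. We identify sets with their incidence vectors. A facet of a full-dimensional polytope lies in only one hyperplane, which gives the following.

\begin{obse}\label{unique}
If all tight sets of a full facet $c^Tx\le1$ satisfy an equation $g^Tx=\beta$ with $g\ne0$, then this equation is a multiple of $c^Tx=1$. In particular $\beta\neq0$, and no entry of $g$ is zero. \qed
\end{obse}

\begin{obse}\label{dual}
In a bipartite graph with positive vertex weights, every non-isolated vertex lies on an edge which meets all stable sets of maximum weight.
\end{obse}

\begin{proof}
Delete the isolated vertices. The stable set polytope is then defined by $x\ge0$ and $x(e)\le1$ for the edges $e$ (see \cite{Sch}). An optimal dual solution $\lambda$ for the weights $c$ satisfies $\sum_{e\ni v}\lambda_e\ge c_v>0$ at every vertex $v$. By complementary slackness, an edge with $\lambda_e>0$ meets every stable set of maximum weight.
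\end{proof}

\subsection{The Clebsch graph and the ferries}

The {\em Clebsch graph} $\Gamma$, called $H_2$ in \cite{Mos}, has vertices $o$ and $v_i,y_i,z_i$ (indices modulo 5), and edges
\[
v_iv_{i+1},\qquad y_iv_i,\qquad z_iv_{i\pm1},\qquad y_iy_{i+2},\qquad y_iz_{i\pm2},\qquad oz_i .
\]
It is triangle-free and 5-regular, and any two nonadjacent vertices have exactly two common neighbours. So if $rs$ is an edge, a vertex outside $N(r)\cup N(s)$ has four of its five neighbours in that set. Hence $\Gamma$ is $(P_2+P_3)$-free, and therefore $P_6$-free.

A {\em ferry} is a graph partitioned into stable sets $A$, $B$ and $T=\{t_1,\dots,t_m\}$, where $m\ge1$, with distinct vertices $a_1,\dots,a_m\in A$ and $b_1,\dots,b_m\in B$ such that
\[
N(t_i)=\{a_i,b_i\},\qquad N(a_i)=\{t_i\}\cup (B\setminus\{b_i\}),\qquad N(b_i)=\{t_i\}\cup (A\setminus\{a_i\}).
\]
Let $A_0$ and $B_0$ consist of the remaining vertices of $A$ and $B$. We allow arbitrary edges between $A_0$ and $B_0$, so the notion is a little wider than in \cite{Mos}. Let $F_m$ be the ferry in which $A_0=\{a_0\}$, $B_0=\{b_0\}$, and $a_0b_0$ is an edge.

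In $\Gamma$, the vertices $v_1,\dots,v_5$ induce $F_1$, and with $z_1,z_2,o$ they induce $F_2$. For $m\ge3$ the graph $F_m$ does not occur in $\Gamma$, as $a_0$ and $a_1$ have $m$ common neighbours.

A stable set containing $a_i$, where $i\ge1$, contains no vertex of $B$ except possibly $b_i$, and symmetrically. So every maximal stable set of a ferry $G$ is of one of these types:
\begin{itemize}
\item[(A)] $A_0$ together with one of $a_i,t_i$ for each $i\geq1$;
\item[(B)] $B_0$ together with one of $b_i,t_i$ for each $i\geq1$;
\item[(C)] $\{a_i,b_i\}\cup (T\setminus\{t_i\})$ for some $i\geq1$;
\item[(D)] $T$ together with a maximal stable set of $G[A_0\cup B_0]$.
\end{itemize}

\section{Some properties of facet-inducing graphs}

Throughout this section a facet-inducing graph comes with a full facet $c^Tx\le1$, chosen arbitrarily.

\begin{lemm}\label{basic}
A facet-inducing graph is connected and has no twins. If it has at least three vertices, then its minimum degree is at least two.
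\end{lemm}

\begin{proof}
All tight sets have the same weight inside any given component. They satisfy $x_u=x_v$ if $u,v$ are twins, and $x_u+x_v=1$ if $N(u)=\{v\}$. Apply Observation \ref{unique}.
\end{proof}

The next statement is a version of the bi-module lemma of \cite{Mos}. Its proof by duality needs no forbidden subgraph.

\begin{lemm}\label{bimodule}
Let $H$ be a connected bipartite induced subgraph of a facet-inducing graph, with sides $A$ and $B$. Suppose that $N(w)\cap V(H)$ is $\emptyset$, $A$ or $B$ for every vertex $w$ outside $H$. Then $H$ has at most two vertices.
\end{lemm}

\begin{proof}
Otherwise Observation \ref{dual} gives two distinct edges $e,f$ of $H$ which meet all maximum weight stable sets of $H$. Let $S$ be tight. The vertices of $H$ with no neighbour in $S\setminus V(H)$ form one of the sets $\emptyset$, $A$, $B$, $V(H)$, and $S\cap V(H)$ is a heaviest stable subset of that set. So $S\cap V(H)$ is $\emptyset$, $A$, $B$, or a maximum weight stable set of $H$. In each case $S$ satisfies $x(e)=x(f)$, contrary to Observation \ref{unique}.
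\end{proof}

We come to the main step. Prolonging a path by a distant edge, as we do here, is a familiar device for $P_6$-free graphs; see for instance the short contacts of \cite{Zab}.

\begin{lemm}\label{key}
Every facet-inducing ($P_6$,triangle)-free graph $G$ is $(P_2+P_3)$-free.
\end{lemm}

\begin{proof}
Let $rs$ be an edge and let $H$ be a component of $G-(N(r)\cup N(s))$. We must show that $H$ has at most two vertices.

Consider any vertex $w$ outside $H$ with a neighbour in $H$. There is one, since $G$ is connected. It differs from $r$ and $s$ and is adjacent to exactly one of them, say $r$. If $a,b,a'$ is a path in $H$ and $w$ is adjacent to $a$, then $w$ is adjacent to $a'$, for otherwise $s,r,w,a,b,a'$ induce a $P_6$. Thus every walk of even length in $H$ which starts in $N(w)$ ends in $N(w)$. As $N(w)$ is stable, it follows that $H$ is bipartite and that $N(w)\cap V(H)$ is one of its sides. Now apply Lemma \ref{bimodule}.
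\end{proof}

Next we decide which ferries are facet-inducing.

\begin{lemm}\label{family}
For every $m\ge1$ the graph $F_m$ is ($P_6$,triangle)-free, and $x(V(F_m))\le m+1$ defines a facet of $\STAB(F_m)$.
\end{lemm}

\begin{proof}
There is no triangle, since $F_m-T$ is bipartite and the two neighbours of $t_i$ are nonadjacent. The vertices with no neighbour in an edge $a_it_i$ lie in $A\cup T$, and symmetrically for $b_it_i$. For an edge $a_ib_j$ they lie in $\{a_j,b_i\}\cup\{t_k:k\ne i,j\}$. None of these sets contains a $P_3$. So $F_m$ is $(P_2+P_3)$-free, and hence $P_6$-free.

All sets of types (A)--(D) are stable and have $m+1$ vertices, so the inequality is valid. Suppose that they all satisfy $g^Tx=\beta$, and let $i\ge1$. Replacing $a_i$ by $t_i$ in $A$, and $b_i$ by $t_i$ in $B$, gives $g_{a_i}=g_{t_i}=g_{b_i}$. In the $i$-th set of type (C), replacing $b_i$ by $a_0$ gives $g_{b_i}=g_{a_0}$, and replacing $a_i$ by $b_0$ gives $g_{a_i}=g_{b_0}$. So $g$ is constant, and the face is a facet.
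\end{proof}

\begin{lemm}\label{ferry}
Every facet-inducing ferry $G$ is some $F_m$, and its only full facet is, up to scaling, $x(V)\le m+1$.
\end{lemm}

\begin{proof}
{\bf Case 1} {\em $G[A_0\cup B_0]$ has an edge.}

By Observation \ref{dual}, some edge $a_0b_0$ of this subgraph meets all its stable sets of maximum weight. Let $W$ consist of $a_0,b_0$ and all $a_i,b_i,t_i$ with $i\ge1$. A tight set of any of the four types satisfies $x(W)=m+1$. By Observation \ref{unique} we have $W=V$, so $G=F_m$, and the facet is as stated.

\medskip\noindent
{\bf Case 2} {\em $A_0\cup B_0$ is stable.}

We derive a contradiction, comparing weights as in \cite{Mah} and \cite[Lemma 4]{Mos}. Sets of types (B), (C), (D) satisfy $x_{t_i}+x_{b_i}=1$. By Observation \ref{unique} some tight set does not, so it is of type (A) and contains $a_i$. Hence $c_{a_i}\ge c_{t_i}$ for every $i$. Call $i$ {\em heavy} if $c_{a_i}>c_{t_i}$. For a heavy index $i$,
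\begin{equation}\label{heavy}
x_{t_i}+x_{b_i}\ \mbox{ is 0 on the tight sets of type (A), and 1 on all other tight sets.}
\end{equation}
By Observation \ref{unique}, this cannot hold for two indices. Choose $i$ so that no other index is heavy. Then $A_0\cup\{a_i\}\cup(T\setminus\{t_i\})$ is a heaviest set of type (A), so it is tight. Since $b_i$ cannot be added to it, there is a vertex $a\in A_0$. By symmetry there is a vertex $b\in B_0$.

Now $A_0\cup T$ is not tight, because $b$ can be added to it. So $i$ is heavy and (\ref{heavy}) holds. By symmetry, for some $j$ the sum $x_{t_j}+x_{a_j}$ is 0 on the tight sets of type (B) and 1 on the others. Every tight set therefore satisfies
\[
x_a+x_{t_i}+x_{b_i}=x_b+x_{t_j}+x_{a_j},
\]
both sides being 2 for type (D) and 1 for the other types. This contradicts Observation \ref{unique}.
\end{proof}

\section{Structure of ($P_2+P_3$,triangle)-free graphs}

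\begin{theo}\label{structure}
Let $G$ be a connected non-bipartite ($P_2+P_3$,triangle)-free graph with no twins and with minimum degree at least two. Then $G$ is a ferry or is isomorphic to an induced subgraph of $\Gamma$.
\end{theo}

\begin{proof}
A shortest odd cycle is induced, and it has length five since $G$ is ($P_6$,triangle)-free. Call it $C=v_1\dots v_5$, with indices modulo 5. The other vertices fall into sets $X$, $Y_i$, $Z_i$, according as their set of neighbours in $C$ is $\emptyset$, $\{v_i\}$ or $\{v_{i-1},v_{i+1}\}$. Put $Z=Z_1\cup\dots\cup Z_5$.

The vertices other than $v_3,v_4$ with a neighbour in $\{v_3,v_4\}$ form the set
\[
U=\{v_2,v_5\}\cup Y_3\cup Y_4\cup(Z\setminus Z_1).
\]
Let $rs$ be an edge with both ends outside $U\cup\{v_3,v_4\}$. A fifth vertex with a neighbour in only one of the edges $rs$, $v_3v_4$ would create a $P_2+P_3$. As $r$ and $s$ have no common neighbour,
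\begin{equation}\label{rule}
U\ \mbox{ is the disjoint union of }\ N(r)\setminus\{s\}\ \mbox{ and }\ N(s)\setminus\{r\}.
\end{equation}
Apply (\ref{rule}) to an edge between $Y_1$ and $v_1$, noting that $N(v_1)=\{v_2,v_5\}\cup Y_1\cup Z_2\cup Z_5$. Apply it also to an edge between $X$ and $Z_1$. After rotating the indices we obtain the following two claims.

\medskip\noindent
{\bf Claim 1} {\em If $y\in Y_i$, then $Y_i=\{y\}$ and $N(y)=\{v_i\}\cup Y_{i-2}\cup Y_{i+2}\cup Z_{i-2}\cup Z_{i+2}$.}

\medskip\noindent
{\bf Claim 2} {\em If $w\in X$ is adjacent to $z\in Z_i$, then $w$ has no other neighbour in $X\cup Z_i$, and each vertex of $Z\setminus Z_i$ is adjacent to exactly one of $w,z$.}

\medskip
By Claim 1 and connectivity, every component of $G[X]$ has a vertex with a neighbour in $Z$. By Claim 2 this vertex is the whole component. So a vertex of $X$ has all its neighbours in $Z$, at most one in each $Z_i$.

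\medskip\noindent
{\bf Case 1} {\em $Z$ is stable.}

A vertex of $X$ has neighbours in two different sets $Z_i$, so by Claim 2 it is adjacent to all of $Z$. Map $G$ to $\Gamma$ by sending $v_i$, $Y_i$, $Z_i$, $X$ to $v_i$, $y_i$, $z_i$, $o$. In view of Claim 1, two vertices are adjacent exactly when their images are. The map is injective because $G$ has no twins.

\medskip\noindent
{\bf Case 2} {\em $Z$ contains an edge $pq$.}

Each set $Z_i\cup Z_{i+2}\subseteq N(v_{i+1})$ is stable, so we may assume that $p\in Z_1$ and $q\in Z_2$. Then $Y_4=\emptyset$, since by Claim 1 a vertex of $Y_4$ would form a triangle with $p,q$. Put $D=\{v_4\}\cup Z_4$.

\medskip\noindent
{\bf Claim 3} {\em If $u\notin\{v_3,v_5\}$ has a neighbour $d\in D$, then $u$ is adjacent to both $v_1$ and $p$, or to both $v_2$ and $q$.}

We have $v_1,p,d\in N(v_5)$ and $v_2,q,d\in N(v_3)$, so $d$ has no neighbour on the induced 4-cycle $v_1v_2pq$. Then $u$ has two neighbours on it, since otherwise $u,d$ and three vertices of the 4-cycle induce a $P_2+P_3$. These two neighbours are nonadjacent, which proves the claim.

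\medskip\noindent
{\bf Claim 4} {\em Every vertex of $D$ has neighbourhood $\{v_3,v_5\}$.}

Suppose that there is a vertex $u$ as in Claim 3. It lies outside $C$, and by symmetry we may take it adjacent to $v_2$ and $q$. It is not in $Y_2$, by Claim 1. It is not in $Z_1$, or $u,d,v_5$ would form a triangle. So we have a path $p,q,u$ with $p\in Z_1$, $q\in Z_2$, $u\in Z_3$. We use only this configuration, which has two symmetries: exchanging the roles of $v_2$ and $q$, and reflecting $C$ about $v_2$ while exchanging $p$ and $u$.

As $v_2$ and $q$ are not twins, some vertex $w$ is adjacent to just one of them. By the first symmetry we may assume that this is $v_2$. Then $w\in Z_1\cup Z_3\cup Y_2$, and $w$ has a neighbour in $\{v_4,v_5\}\cup Z_4\cup Z_5$. This is clear for $w\in Z_1\cup Z_3$. For $w\in Y_2$ it follows from Claim 1 and the degree bound, since the edges $pq$ and $qu$ force $Y_4=Y_5=\emptyset$. By the second symmetry we may assume that $w$ has a neighbour in $D$. Since $w$ is not adjacent to $q$, Claim 3 gives the triangle $w,v_1,v_2$. This contradiction proves the claim.

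\medskip
By Claim 4 applied to $v_4$ we have $Z_3=Z_5=\emptyset$. Also $Z_4=\emptyset$, since $v_4$ has no twin. So $V$ is partitioned into the stable sets
\[
A=\{v_1,v_3\}\cup Z_1\cup Y_5,\qquad B=\{v_2,v_5\}\cup Z_2\cup Y_3,\qquad T=\{v_4\}\cup Y_1\cup Y_2\cup X .
\]
We check that each $t\in T$ has exactly two neighbours $a\in A$ and $b\in B$, that $a$ is adjacent to all of $B\setminus\{b\}$, and that $b$ is adjacent to all of $A\setminus\{a\}$.
\begin{itemize}
\item For $t=v_4$, take $a=v_3$ and $b=v_5$.
\item For $t\in Y_1$, Claim 1 gives $N(t)=\{v_1\}\cup Y_3$. By the degree bound $Y_3=\{b\}$ for some $b$. Take $a=v_1$ and apply Claim 1 to $b$. The case $t\in Y_2$ is symmetric.
\item A vertex $t\in X$ has exactly one neighbour $a\in Z_1$ and one neighbour $b\in Z_2$. Then $a$ is adjacent to $v_2$ and $v_5$, to $Y_3$ by Claim 1, and to $Z_2\setminus\{b\}$ by Claim 2. The argument for $b$ is symmetric.
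\end{itemize}
As $a$ and $b$ are nonadjacent, each of them determines the other. As there are no twins, they determine $t$. So different vertices of $T$ have disjoint neighbourhoods, and $G$ is a ferry.
\end{proof}

\section{Structure of facet-inducing ($P_6$,triangle)-free graphs}

\begin{theo}\label{main}
Up to isomorphism, the facet-inducing ($P_6$,triangle)-free graphs are exactly the facet-inducing induced subgraphs of $\Gamma$ and the graphs $F_m$ with $m\ge3$. All of them are prime.
\end{theo}

\begin{proof}
The graphs named belong to the class, by Section 2.2 and Lemma \ref{family}. Conversely, let $G$ be facet-inducing and ($P_6$,triangle)-free. Graphs with at most two vertices occur in $\Gamma$, so assume that $G$ has more. By Lemma \ref{basic} it is connected, has no twins, and has minimum degree at least two. It is not bipartite, by Lemma \ref{bimodule} with $H=G$. It is $(P_2+P_3)$-free by Lemma \ref{key}. By Theorem \ref{structure} and Lemma \ref{ferry}, it occurs in $\Gamma$ or is some $F_m$; and $F_1,F_2$ occur in $\Gamma$.

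Finally, suppose that $2\le|M|<|V|$ and that all vertices of $M$ have the same neighbours outside $M$. By connectivity they have a common neighbour. So $M$ is stable and its vertices are twins, contrary to Lemma \ref{basic}.
\end{proof}

\section{A linear description of the stable set polytope}

Let $\Phi(H)$ be the set of full facets of a graph $H$. It is empty unless $H$ is facet-inducing.

\begin{theo}\label{system}
If $G$ is ($P_6$,triangle)-free, then $\STAB(G)$ is defined by the following inequalities:
\begin{itemize}
\item[$(a)$] $x_v\ge0$, for each vertex $v$;
\item[$(b)$] those of $\Phi(G[W])$, for each $W$ such that $G[W]$ is isomorphic to an induced subgraph of $\Gamma$;
\item[$(c)$] $x(W)\le m+1$, for each $W$ such that $G[W]$ is isomorphic to $F_m$ with $m\ge3$.
\end{itemize}
The minimal system consists of $(a)$ and of those inequalities of $(b)$ and $(c)$ for which every vertex of $G$ lies in a stable set attaining equality.
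\end{theo}

\begin{proof}
All these inequalities are valid. Every facet not in $(a)$ is a full facet of the subgraph induced by its support. So it is in $(b)$ or $(c)$, by Theorem \ref{main} and Lemma \ref{ferry}.

The inequalities $(a)$ always define facets. Take one from $(b)$ or $(c)$, with support $W$. If some vertex $v$ lies in no stable set attaining equality, then its face is properly contained in the facet $x_v=0$. Otherwise, for each $v\notin W$ there are two sets attaining equality which differ only in $v$. Together with the tight sets of $G[W]$ they span $\mathbb{R}^V$, so the face is a facet.
\end{proof}

\noindent
{\bf Remark.} The inequalities $(b)$ are copies of the members of one finite list, which does not depend on $G$. This list consists of the inequalities $c^Tx\le1$ where $c$ is a nonzero vertex of
\[
\Pi=\{c\in\mathbb{R}^{V(\Gamma)}:\ c\ge0,\ c(S)\le1\mbox{ for every stable set $S$ of $\Gamma$}\}.
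\]
Indeed, a point $c\in\Pi$ with support $W\neq\emptyset$ is a vertex exactly when the stable subsets of $W$ of weight 1 span $\mathbb{R}^W$, that is, when $c^Tx\le1$ is a full facet of $\Gamma[W]$. The finite part of Theorem \ref{main} is given by the supports of these vertices.

\begin{coro}
If $G$ is ($P_6$,paw)-free, then $\STAB(G)$ is defined by $(a)$, $(b)$, $(c)$ and the inequalities $x(K)\le1$ for the maximal cliques $K$. The prime facet-inducing ($P_6$,paw)-free graphs are those of Theorem \ref{main}.
\end{coro}

\begin{proof}
Olariu \cite{Ola} proved that a connected paw-free graph containing a triangle is complete multipartite. By Lemma \ref{basic}, a facet-inducing paw-free graph containing a triangle is therefore a clique. Such a clique $K$ is not prime, and its only full facet is $x(K)\le1$. All other facet-inducing graphs of the class are covered by Theorem \ref{main} and Lemma \ref{ferry}.
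\end{proof}

\section{A note on the earlier list of facet-inducing graphs}

In the notation of \cite{Mos}, $F_m$ is the ferry with $l=m$ in which both $x_0$ and $y_0$ exist. The proof of Lemma 4 of \cite{Mos} is written only for ferries in which they do not. By our Lemma \ref{family}, any sufficiently large $F_m$ is a counterexample to that lemma and to Theorems 6, 7 and 8 of \cite{Mos}.

The table computed in \cite{Mos} for the Clebsch graph also needs an addition, which is why we have not quoted it in Theorem \ref{main}. It has at most one graph on eight vertices, since $G_2,\dots,G_{13}$ have at least nine. But $\Gamma$ contains at least two facet-inducing graphs of that order. One is $F_2$. The other is induced by $v_1,\dots,v_5,z_1,z_2,y_4$, and is $F_2$ with the edge $t_1t_2$ added. For $m=2$, none of the sets compared in the proof of Lemma \ref{family} contains both $t_1$ and $t_2$. So $x(V)\le3$ defines a facet for this graph too.

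\end{document}
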